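\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\cNN{\mathcal{NN}}
\def\cE{\mathcal{E}}
\def\cQ{\mathcal{Q}}
\DeclareMathOperator{\dev}{dev}

\begin{document}
\title{Exponential error bounds for norm constrained ReLU neural networks at smoothness two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error bounds for approximating functions with two bounded derivatives by ReLU networks of path norm $K$ decay like a power of $K$. We show that in dimensions two and three the error is exponentially small in $K$, and we prove lower bounds that hold for every width. For the Besov space $B^2_{\infty,q}$ with $1<q\le\infty$ and $1/q+1/q'=1$, the error in the $W^{1,\infty}$-norm is at most $\exp(-cK^{q'})$ at depth of order $\log K$, and at least $\exp(-CK^{q'}\log(2KL))$ at any depth $L$. The same two bounds hold with $q'=1$ for solutions of the three-dimensional Poisson equation with bounded data. For $W^{2,\infty}$, the error lies between $\exp(-CK^2\log(2KL))$ and $\exp(-cK)$. The lower bounds follow from an inequality showing that oscillations with curved wave fronts at separated scales have additive cost in the path norm.
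\end{abstract}

\section{Introduction}

The generalization error of a neural network can be controlled by the size of its weights, without reference to the number of neurons \cite{neyshabur,golowich}. To make use of this, one needs approximation results in which the weights are constrained as well. For applications to partial differential equations, the error should moreover be measured in a Sobolev norm. Bounds in terms of the number of parameters, such as \cite{yarotsky,guhring}, do not give this information.

We first recall what is known for ReLU networks with width $W$, depth $L$ and path norm at most $K$. For functions of smoothness $n$ in $d$ variables, Jiao, Wang and Yang \cite{jiao} obtained the uniform error $\mathcal O(K^{-n/(d+1)})$, and a lower bound of order $(K\sqrt L)^{-2n/(d-2n)}$ when $d>2n$. Yang and Zhou \cite{yangzhou} improved the upper bound to $\mathcal O(K^{-n/(s-n)})$ for $n<s=(d+3)/2$ by means of shallow networks; see also \cite{mao}. Li and Yang \cite{liyang} considered targets in $W^{n,p}$ and errors in $W^{1,p}$. They proved the rate $K^{-(n-1)/(s-n)}$ for shallow networks when $p\ge2$, and the rate $K^{-(n-1)/(d+d/p+1)}$ for deep networks, and they asked whether deep networks can do better. More recently, Maiale \cite{maiale} showed that for uniform approximation a second hidden layer lowers $s$ to $s-(d-1)/(4d+2)$.

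This paper studies the question of Li and Yang at the lowest smoothness they allow, $n=2$, with $p=\infty$ and $d\in\{2,3\}$. Their two rates are then $K^{-2/(d-1)}$ and $K^{-1/(d+1)}$, and the uniform rates of \cite{maiale} are $K^{-5}$ for $d=2$ and $K^{-7/3}$ for $d=3$. We know of no lower bound in the literature for deep networks of unrestricted width in this case. The bound of \cite{jiao} requires $d>4$. Nakhleh and Nowak \cite{nakhleh} showed that the path norm controls the second-order variation along every line, whatever the depth, but all functions in $W^{2,\infty}$ satisfy such a constraint. We prove the following results, where $1<q\le\infty$ and $1/q+1/q'=1$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For $d\ge2$, all widths and depths and all $K\ge1$,
\[
\sup_{\|f\|_{W^{2,\infty}((0,1)^d)}\le1}\ \inf_{\phi\in\cNN(W,L,K)}\|f-\phi\|_{W^{1,\infty}((0,1)^d)}\ge(2KL)^{-CK^2}.
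\]
On the unit ball of $B^2_{\infty,q}$ the lower bound is $(2KL)^{-CK^{q'}}$. For functions on $\RR^3$ with bounded Laplacian it is $(2KL)^{-CK}$.

\item For $d\in\{2,3\}$, depth $L\ge C\log K$ and sufficiently large $W$ and $K$, the error on the unit ball of $B^2_{\infty,q}$ is at most $\exp(-cK^{q'})$. In particular, it is at most $\exp(-cK)$ for $W^{2,\infty}$ and for functions with bounded Laplacian.
\end{enumerate}
Thus the power of $K$ in the exponent is determined for these Besov classes and for the Poisson equation in three dimensions. For $W^{2,\infty}$ we only show that it lies between $1$ and $2$.

The lower bound is the main part of the paper. A sum of $J$ oscillations at separated scales, each with second derivatives of size one, can have second derivatives of size only $\sqrt J$. We show that its path norm must nevertheless be of order $J$ if the wave fronts are curved. The proof follows a random path through the network, as in \cite{barron}, and stops on each small square at the first neuron that vanishes there. Neurons whose zeros are sparse are handled by Alexandrov's maximum principle, and the others by a martingale argument on lines. The upper bound multiplies rapidly oscillating ridge functions by slowly varying amplitudes and gains a square root by averaging. This mechanism appears for two hidden layers in \cite{maiale}; we use a discrete version that can be iterated.

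Section \ref{sec:results} contains the definitions and the two main theorems, which are proved in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:conclusion} lists the remaining questions. The results quoted from the literature are stated in the Appendix.

\subsection{Notation}
We write $\NN=\{1,2,\dots\}$ and $\NN_0=\NN\cup\{0\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix and the Lebesgue measure of a set. For a square $Q$, the set $aQ$ is the concentric square dilated by $a$, and $Q^\circ$ is the interior. Piecewise linear functions are continuous and have finitely many pieces. For such a function $G$ of one variable, $|G''|$ is the total variation measure of its second derivative. We use the seminorm
\[
\dev(u,A):=\inf_{\ell\text{ affine}}\ \sup_{A}|u-\ell|.
\]
The positive constants $C$ and $c$ may differ between occurrences. Bounds on widths and depths are rounded up to integers.

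\section{Approximation rates at smoothness two}\label{sec:results}

We use the network class of \cite{jiao,liyang}. Let $\sigma(x)=\max\{x,0\}$ act coordinatewise. The class $\cNN(W,L,K)$ consists of the functions $\phi=A_L\phi_L$, where
\[
\phi_0(x)=x,\qquad \phi_{\ell+1}(x)=\sigma(A_\ell\phi_\ell(x)+b_\ell),\quad \ell=0,\dots,L-1,
\]
each of $\phi_1,\dots,\phi_L$ has at most $W$ components, and
\[
\|A_L\|\prod_{\ell=0}^{L-1}\max\{\|(A_\ell,b_\ell)\|,1\}\le K.
\]
Here $\|A\|$ is the largest $\ell^1$-norm of a row of $A$. For a class $\mathcal F$ of functions on $(0,1)^d$, put
\[
\cE(\mathcal F;W,L,K):=\sup_{f\in\mathcal F}\ \inf_{\phi\in\cNN(W,L,K)}\|f-\phi\|_{W^{1,\infty}((0,1)^d)}.
\]

\begin{definition}
For a bounded continuous function $f$ on $\RR^d$ and $1\le q\le\infty$, let
\begin{align*}
\omega_3(f,t)&:=\sup_{x\in\RR^d,\ |z|\le t}|f(x+3z)-3f(x+2z)+3f(x+z)-f(x)|,\\
\|f\|_{B^2_{\infty,q}}&:=\|f\|_{L^\infty}+\big\|(4^j\omega_3(f,2^{-j}))_{j\ge0}\big\|_{\ell^q}.
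\end{align*}
We consider three classes of targets:
\begin{align*}
\mathcal B_{d,q}&:=\{f|_{(0,1)^d}:\|f\|_{B^2_{\infty,q}}\le1\},\\
\mathcal F_d&:=\{f:\|f\|_{W^{2,\infty}((0,1)^d)}\le1\},\\
\mathcal P&:=\{f|_{(0,1)^3}:\|f\|_{L^\infty(\RR^3)}+\|\Delta f\|_{L^\infty(\RR^3)}\le1\}.
\end{align*}
\end{definition}

The class $\mathcal F_d$ is the one in \cite[Theorem 2.4]{liyang} with $n=2$ and $p=\infty$. By Lemma \ref{lem:besov}, we have $\mathcal F_d\subset C\mathcal B_{d,\infty}$ and $\mathcal P\subset C\mathcal B_{3,\infty}$. Our first theorem gives the lower bounds.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $1<q\le\infty$ and $1/q+1/q'=1$. There is a constant $C=C(d,q)$ such that, for all $W,L\in\NN$ and $K\ge1$,
\begin{align}
\cE(\mathcal B_{d,q};W,L,K)&\ge(2KL)^{-CK^{q'}},\label{eq:lowB}\\
\cE(\mathcal F_d;W,L,K)&\ge(2KL)^{-CK^{2}},\label{eq:lowF}\\
\cE(\mathcal P;W,L,K)&\ge(2KL)^{-CK}.\label{eq:lowP}
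\end{align}
The bounds \eqref{eq:lowB} and \eqref{eq:lowF} remain true for the error in $L^1$, and \eqref{eq:lowP} remains true for the error in $L^\infty$.
\end{theorem}

The second theorem gives the upper bounds.

\begin{theorem}\label{thm:upper}
Let $d\in\{2,3\}$ and $1\le q\le\infty$. There is a constant $C=C(d,q)$ such that, for every integer $J\ge2$ and all $W\ge2^{CJ}$, $L\ge C\log J$ and $K\ge CJ^{1-1/q}$,
\[
\cE(\mathcal B_{d,q};W,L,K)\le C2^{-J}.
\]
The statement for $q=\infty$ also holds for $\mathcal F_d$ and $\mathcal P$.
\end{theorem}

We now compare the two theorems for $d\in\{2,3\}$. First, let $q>1$ and let $K$ be large. If $W\ge\exp(CK^{q'})$ and $L\ge C\log K$, then
\begin{equation}\label{eq:twosided}
cK^{q'}\le\log\frac1{\cE(\mathcal B_{d,q};W,L,K)}\le CK^{q'}\log(2KL).
\end{equation}
Hence the error is $\exp(-K^{q'+o(1)})$ throughout the range $C\log K\le L\le\exp(K^{o(1)})$. For $\mathcal P$ it is $\exp(-K^{1+o(1)})$ in the same range.

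Second, fix a large $K$ and let the width be arbitrary. On $\mathcal B_{d,1}$, which consists of $C^2$ functions, accuracy $\epsilon$ is reached at depth $\mathcal O(\log\log(1/\epsilon))$. On $\mathcal F_d$, by \eqref{eq:lowF}, it requires depth at least $\epsilon^{-c/K^2}/(2K)$.

\begin{remark}
The targets in the proof of Theorem \ref{thm:lower} are explicit smooth functions depending on $K$ and $L$. The one used for \eqref{eq:lowF} also belongs to $\mathcal B_{d,2}$. By Theorem \ref{thm:upper}, the power $K^2$ therefore cannot be lowered by a finer analysis of this target.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Until the final proof of this section we take $d=2$, and all constants are absolute. The main step is Lemma \ref{lem:additive}, which bounds the sum over $J$ scales of the correlations of a network with certain test functions.

Given $J,L\in\NN$, set
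\begin{equation}\label{eq:param}
\lambda=\lambda_0(JL)^2,\qquad m=\lceil160\log\lambda\rceil,\qquad k_j=2mj,\qquad \rho_j=4^{-k_j},\qquad r_j=\rho_j/\lambda.
\end{equation}
Here $\lambda_0$ is a large absolute constant, on which the constants in the proofs of the lemmas do not depend. Note that $4^m\ge\lambda\ge J$ and $(15/16)^{m/4}\le\lambda^{-5/2}$. For $1\le j\le J$, let $\cQ_j$ be the grid of closed squares of side $\rho_j$ that tile $[0,1]^2$.

Fix a nonzero $\chi\in C_c^\infty((1/4,3/4)^2)$ with $0\le\chi\le1$, and put $\Psi(x)=\chi(x)\cos(\lambda|x|^2)$. For all derivatives of order $i\le4$ and all lines $\Gamma$,
\begin{equation}\label{eq:psi}
\|D^i\Psi\|_{L^\infty}\le C\lambda^i,\qquad \Big|\int_\Gamma\Psi\,ds\Big|\le C\lambda^{-1/2},\qquad \int|\partial_1\Psi|^2\ge c\lambda^2.
\end{equation}
The second estimate is Lemma \ref{lem:vdc}. The third holds for large $\lambda_0$, because $\lambda^{-2}\int|\partial_1\Psi|^2\to2\int x_1^2\chi^2$ as $\lambda\to\infty$. For $Q=x_Q+[0,\rho]^2$, define
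\[
\Psi_Q(x):=\Psi\Big(\frac{x-x_Q}{\rho}\Big),\qquad \Lambda_Q(u):=\int_Qu\,\partial_1^2\Psi_Q.
\]
The functional $\Lambda_Q$ vanishes on affine functions, and $|\Lambda_Q(u)|\le C\lambda^2\sup_Q|u|$.

We begin by writing a network as an average over paths. The convex decomposition in part (1) is familiar from tropical geometry \cite{zhang}. Part (2) is a martingale form of the depth-independent bound on lines \cite{nakhleh}, and it uses one-dimensional balayage as in \cite{chacon}.

\begin{lemma}\label{lem:path}
Let $\phi\in\cNN(W,L,K)$ with $K>0$. There are a finite probability space with a filtration $(\mathcal A_t)_{t=0}^L$, adapted signs $s_t$ and adapted functions $h_t:\RR^2\to\RR$ with the following properties, where $F_t:=s_th_t$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Each $h_t$ is a difference of two convex, piecewise linear, $1$-Lipschitz functions. Moreover, $h_t\ge0$ for $t<L$, and $h_L$ is affine.
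\item For each $y\in[0,1]$, there is a martingale $(G_t)_{t=0}^L$ of piecewise linear functions on $[0,1]$ such that $\EE G_0=\phi(\cdot,y)/K$, $|G_L''|((0,1))\le2$, and
\begin{equation}\label{eq:agree}
G_t(x)=F_t(x,y)\quad\text{whenever }h_i(x,y)>0\text{ for all }i<t.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize the weights as in Lemma \ref{lem:ops}(1). Call the components of $\phi_\ell$, together with the constants $0=\sigma(0)$ and $1=\sigma(1)$, the nodes of layer $\ell$. Then $\phi/K$ is a convex combination of nodes of layer $L$ and their negatives. Each node of a layer $\ell\ge1$ has the form $\sigma(g)$, where $g$ is such a combination for layer $\ell-1$. Sampling from these combinations in turn, we obtain nodes $h_t$ of layer $L-t$ and signs $s_t$ with
\[
\EE F_0=\phi/K,\qquad h_t=\sigma(g_t),\qquad \EE[F_{t+1}\mid\mathcal A_t]=s_tg_t\quad(t<L).
\]
The differences $u-v$ described in (1) form a convex symmetric set that contains the nodes of layer $0$. This set is preserved by $\sigma$, since $\sigma(u-v)=\max\{u,v\}-v$. This proves (1).

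For (2), restrict all functions to $[0,1]\times\{y\}$ and extend them continuously to $\RR$ by constants. Let $U_t$ be the closure of $\{g_t>0\}$. For a piecewise linear $u$ that is constant near $\pm\infty$, let $T_tu$ be the continuous function that equals $u$ on $U_t$, is affine on the bounded components of $\RR\setminus U_t$, and is constant on the unbounded ones. Put $T_t=0$ if $U_t$ is empty.

The operator $T_t$ is linear, and $T_tg_t=h_t$. The measure $(T_tu)''$ is obtained from $u''$ by moving each atom outside $U_t$ to the endpoints of its component, with barycentric weights if the component is bounded. Hence $|(T_tu)''|(\RR)\le|u''|(\RR)$. Set $G_t=T_0\cdots T_{t-1}F_t$. Then \eqref{eq:agree} holds, and
\[
\EE[G_{t+1}\mid\mathcal A_t]=T_0\cdots T_t(s_tg_t)=G_t.
\]
On $[0,1]$, the function $F_L$ is $\pm x$ or a constant. Therefore $|G_L''|(\RR)\le2$.
\end{proof}

The next lemma shows that a single neuron has little correlation with the test functions on a family of squares of small area, even if its second derivatives are concentrated there.

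\begin{lemma}\label{lem:area}
Let $h$ be a difference of two convex, piecewise linear, $1$-Lipschitz functions on $\RR^2$, and let $1\le j\le J$. Then
\begin{equation}\label{eq:devsum}
\sum_{Q\in\cQ_j}\dev(h,3Q)\le C.
\end{equation}
Moreover, every family $\mathcal H\subset\cQ_j$ of total area $A$ satisfies
\begin{equation}\label{eq:smallarea}
\sum_{Q\in\mathcal H}|\Lambda_Q(h)|\le C\big(\lambda^{-1/2}+\lambda^2A^{1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one of the two convex functions, say $u$. Write $\rho=\rho_j$.

Let $z$ be the center of $Q$, and let $\ell$ be a supporting affine function of $u$ at $z$. The square $3Q$ lies in the convex hull of the four points $z\pm3\rho e_i$, and $u-\ell$ is convex and nonnegative. Hence
\[
\dev(u,3Q)\le\sum_{i=1}^2\big(u(z+3\rho e_i)-2u(z)+u(z-3\rho e_i)\big).
\]
Along a row of squares, the terms with $i=1$ telescope to six increments of size at most $3\rho$. The same holds for $i=2$ along a column. There are $1/\rho$ rows and $1/\rho$ columns, so \eqref{eq:devsum} follows.

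For \eqref{eq:smallarea}, fix $Q$, and let $V$ consist of its corners and the break points of $u|_{\partial Q}$. Let $\bar u$ be the function on $Q$ whose graph is the lower boundary of the convex hull of $\{(z,u(z)):z\in V\}$. It is convex, with $\bar u\ge u$ on $Q$ and $\bar u=u$ on $\partial Q$. For affine $\ell$, the maximum of $\bar u-\ell$ is attained at a corner, and so $\dev(\bar u,Q)\le\dev(u,Q)$.

The linear pieces of $\bar u$ are polygons with all vertices on $\partial Q$. Its creases are therefore entire chords of $Q$, and on $Q$ we have
\[
\bar u(x)=\ell(x)+\sum_ic_i\,\sigma(\nu_i\cdot x-b_i),\qquad c_i\ge0,\quad|\nu_i|=1,
\]
with $\ell$ affine. Let $\Gamma_i=\{\nu_i\cdot x=b_i\}$. Integration by parts and \eqref{eq:psi} give
\[
|\Lambda_Q(\sigma(\nu_i\cdot x-b_i))|=(\nu_i\cdot e_1)^2\Big|\int_{\Gamma_i}\Psi_Q\,ds\Big|\le C\lambda^{-1/2}\rho,
\]
and this term vanishes unless $\Gamma_i$ meets $\frac12Q$. Take $0\le\zeta\in C_c^\infty(Q^\circ)$ with $\zeta=1$ on $\frac34Q$ and $|\Delta\zeta|\le C\rho^{-2}$. Then
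\[
\frac\rho4\sum_{i:\,\Gamma_i\cap\frac12Q\ne\varnothing}c_i\le\sum_ic_i\int_{\Gamma_i}\zeta\,ds=\int\bar u\,\Delta\zeta\le C\dev(u,Q).
\]
Thus $\sum_Q|\Lambda_Q(\bar u)|\le C\lambda^{-1/2}$ by \eqref{eq:devsum}.

It remains to estimate $\gamma_Q:=\max_Q(\bar u-u)$, for which we use Alexandrov's argument \cite[Chapter 1]{gutierrez}. Let the maximum be attained at $x_0$, and let $\ell$ support $\bar u$ at $x_0$. Then $u-\ell\ge0$ on $\partial Q$ and $(u-\ell)(x_0)=-\gamma_Q$. If $|p|<\gamma_Q/(\sqrt2\rho)$, the function $u-\ell-p\cdot(x-x_0)$ attains its minimum over $Q$ in $Q^\circ$. Hence the subgradient image $\partial u(Q^\circ)$ contains an open disc of radius $\gamma_Q/(\sqrt2\rho)$. These images lie in the unit disc, and those of different squares overlap in null sets. Therefore $\sum_Q\gamma_Q^2\le2\rho^2$. Since $\mathcal H$ has $A\rho^{-2}$ elements, the Cauchy--Schwarz inequality yields
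\[
\sum_{Q\in\mathcal H}|\Lambda_Q(u-\bar u)|\le C\lambda^2\sum_{Q\in\mathcal H}\gamma_Q\le C\lambda^2A^{1/2}.\qedhere
\]
\end{proof}

On horizontal lines we use two grids, indexed by $e\in\{0,1/3\}$. The \emph{cells} of level $k\in\NN_0$ in grid $e$ are the intervals $e+4^{-k}[i,i+1)$, $i\in\ZZ$. Each cell has four children and sixteen grandchildren. At level $k$, the endpoints of the two grids are at least $4^{-k}/3$ apart.

Given $Y\subset[0,1]$, a cell is \emph{$Y$-porous} if one of its grandchildren does not meet $Y$. A function $G$ is \emph{flat} on a cell $I\subset[0,1]$ if every grandchild of $I$ contains a point where $|G|\le4^{-m}|I|^2$. Put
\[
a(G,I):=\dev(G,I)/|I|.
\]
For piecewise linear $G$, comparison with the chord gives $a(G,I)\le|G''|(I^\circ)$.

\begin{lemma}\label{lem:cells}
The following statements hold in either grid.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
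\item Let $Y\subset[0,1]$ and $k\in\NN_0$. The points of $Y$ that lie in at least $m$ $Y$-porous cells of level at most $k$ can be covered by cells of level at most $k$ with total length at most $C(15/16)^{m/2}$.
\item If a continuous function $G$ is flat on $I$, then
\[
a(G,I)\le\frac34\sum_{I'\text{ child of }I}a(G,I')+2\cdot4^{-m}|I|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a parity, and consider the porous cells that meet $Y$ and whose levels have this parity and are at most $k$. Let $E_i$ be the union of those that have exactly $i-1$ proper ancestors in this family. The cells forming $E_i$ are disjoint. Each cell of $E_{i+1}$ lies in a cell of $E_i$ and avoids the grandchild of that cell which misses $Y$. Thus $|E_{i+1}|\le\frac{15}{16}|E_i|$, and $|E_1|\le2$. Each point in question belongs to $E_{\lceil m/2\rceil}$ for one of the two parities.

(2) Let $\theta=4^{-m}|I|^2$. For a child $I'$, let $\ell$ be a best affine approximation of $G$ on $I'$, with error $\delta=|I|a(G,I')/4$. Then $|\ell|\le\delta+\theta$ at one point in the first quarter of $I'$ and at one point in the last quarter. It follows that $|\ell|\le2(\delta+\theta)$ on $I'$, and so $|G|\le3\delta+2\theta$ there. The claim follows from $\dev(G,I)\le\sup_I|G|$.
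\end{proof}

We can now prove the main inequality. Each of its $J$ inner sums is easily bounded by $CK$. The point is that the same bound holds for their total.

\begin{lemma}\label{lem:additive}
With the parameters \eqref{eq:param}, every $\phi\in\cNN(W,L,K)$ satisfies
\[
\sum_{j=1}^J\sum_{Q\in\cQ_j}|\Lambda_Q(\phi)|\le CK.
\]
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:path} and divide the proof into four steps.

\textbf{Step 1: stopping the path.} For $Q\in\cQ_j$, let $\tau_Q$ be the first $t<L$ such that $h_t$ has a zero in $Q$, and let $\tau_Q=L$ if there is none. These are stopping times, and $\tau_Q\le\tau_{Q'}$ when $Q'\subset Q$. Let $\beta_Q$, the \emph{base} of $Q$, be its projection on the first axis with the right endpoint removed. For a line of height $y$ through $Q$, \eqref{eq:agree} gives $G_{\tau_Q}=F_{\tau_Q}(\cdot,y)$ on $\beta_Q$. By optional stopping,
\begin{equation}\label{eq:stopped}
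\Lambda_Q(\phi)=K\,\EE\Lambda_Q(F_{\tau_Q}).
\end{equation}

Call $Q\in\cQ_j$ \emph{light} if $\tau_Q<L$ and $h_{\tau_Q}\le4^m\rho_j^2$ on $Q$. For a light square $Q$, let $Y_Q$ be the union of the bases of the light squares $Q'\in\cQ_j$ that lie in the same row and have $\tau_{Q'}=\tau_Q$. Call $Q$ \emph{regular} if it is light and, in each of the two grids, every point of $\beta_Q$ lies in fewer than $m$ $Y_Q$-porous cells of level at most $k_j-m$. The event $R_Q$ that $Q$ is regular is determined at time $\tau_Q$.

\textbf{Step 2: the squares that are not regular.} If $\tau_Q=L$, then $\Lambda_Q(F_{\tau_Q})=0$. Fix a path, an index $j$ and a time $t<L$, and consider the squares $Q\in\cQ_j$ with $\tau_Q=t$.

Suppose that such a square is not light. There are then $x,z\in Q$ with $h_t(z)=0$ and $h_t(x)>4^m\rho_j^2$. Since $h_t\ge0$,
\[
4\dev(h_t,3Q)\ge h_t(x)-2h_t(z)+h_t(2z-x)>4^m\rho_j^2.
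\]
By \eqref{eq:devsum}, these squares have total area at most $C4^{-m}$.

In a given row, all light squares with $\tau_Q=t$ have the same set $Y_Q$. The base of each one that is not regular meets a cell of one of the two covers given by Lemma \ref{lem:cells}(1) with $k=k_j-m$. These cells are longer than $\rho_j$, so such bases have total length at most $C(15/16)^{m/2}$ in each row.

We apply \eqref{eq:smallarea} to $h_t$ and sum over $j$ and $t$. By \eqref{eq:param}, on every path,
\begin{equation}\label{eq:irregular}
\sum_{j=1}^J\sum_{Q\in\cQ_j}\mathbf 1_{R_Q^c}|\Lambda_Q(F_{\tau_Q})|\le CJL\big(\lambda^{-1/2}+\lambda^2(15/16)^{m/4}\big)\le C.
\end{equation}
In view of \eqref{eq:stopped}, \eqref{eq:irregular} and Fubini's theorem, it is enough to prove
\begin{equation}\label{eq:line}
\Sigma:=\sum_{j=1}^J\sum_{Q\in\cQ_j}\EE\Big[\mathbf 1_{R_Q}\Big|\int_0^1G_{\tau_Q}(x)\,\partial_1^2\Psi_Q(x,y)\,dx\Big|\Big]\le C
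\end{equation}
for each $y\in[0,1]\setminus\rho_J\ZZ$. From now on we fix such a $y$, consider only the squares that meet this line, and write $M=|G_L''|$ on $(0,1)$.

\textbf{Step 3: descent through flat cells.} Fix $Q$ and a cell $I\subset\beta_Q$. To $I$ and to each of its descendants we attach an entry time $\theta$ and an exit time $\theta'$, both with values in $\{0,\dots,L,\infty\}$, by the following rules.
\begin{itemize}
\item The entry time of $I$ is $\tau_Q$ on $R_Q$, and $\infty$ otherwise.
\item The exit time of a cell is the first $t\ge\theta$ at which $G_t$ is flat on it, and $\infty$ if there is none.
\item The entry time of a child is the exit time of its parent.
\end{itemize}
All of these are stopping times. Call a cell \emph{terminal} if $\theta<\infty$ and $\theta'=\infty$.

Let $I'$ be one of these cells, with times $\theta$ and $\theta'$. Since $a(\cdot,I')$ is a seminorm, $a(G_t,I')$ is a submartingale. Optional stopping at $\min\{\theta',L\}$ and Lemma \ref{lem:cells}(2) give
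\begin{align*}
\EE[a(G_\theta,I');\theta<\infty]
&\le\EE[a(G_{\theta'},I');\theta'<\infty]+\EE[a(G_L,I');I'\text{ terminal}]\\
&\le\frac34\sum_{I''\text{ child of }I'}\EE[a(G_{\theta'},I'');\theta'<\infty]+2\cdot4^{-m}|I'|+\EE[M(I');I'\text{ terminal}].
\end{align*}
We iterate this inequality, starting from $I$. After $n$ generations, the remaining terms sum to at most $(3/4)^n\EE M(I)$, which tends to zero. Hence
\begin{equation}\label{eq:descent}
\EE[\mathbf 1_{R_Q}a(G_{\tau_Q},I)]\le8\cdot4^{-m}|I|+\EE\int w_{Q,I}\,dM.
\end{equation}
Here $w_{Q,I}(x)=(3/4)^n$ if $x$ lies in a terminal cell $n\ge0$ generations below $I$, and $w_{Q,I}(x)=0$ if $x$ lies in no terminal cell. Terminal cells are disjoint, so this is well defined. Note that $w_{Q,I}=0$ outside $R_Q$.

\textbf{Step 4: summation over the scales.} For $Q\in\cQ_j$, let $\mathcal I_e(Q)$ be the set of cells $I\subset\beta_Q$ of grid $e$ whose level $k$ satisfies
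\begin{equation}\label{eq:window}
k_j+m\le k<k_j+2m.
\end{equation}
Fix such a $k$. Because the endpoints of the two grids are separated, there is a partition of unity on $\RR$ by functions $\zeta_I\in C_c^\infty(I^\circ)$, indexed by the level-$k$ cells of both grids, with $|\zeta_I^{(i)}|\le C|I|^{-i}$ for $i\le2$. The cells that meet the support of $\Psi_Q(\cdot,y)$ lie in $\beta_Q$. Since $|I|\le r_j$, we have $|(\zeta_I\Psi_Q(\cdot,y))''|\le C|I|^{-2}$. The integral of a function $G$ against this second derivative is therefore at most $Ca(G,I)$ in absolute value. We sum over $I$, average over the $m$ levels in \eqref{eq:window}, and apply \eqref{eq:descent}. This gives
\begin{equation}\label{eq:sigma}
\Sigma\le CJ4^{-m}+\frac Cm\sum_e\EE\int w_e\,dM,\qquad w_e:=\sum_{j=1}^J\sum_{Q\in\cQ_j}\sum_{I\in\mathcal I_e(Q)}w_{Q,I}.
\end{equation}

We claim that $w_e\le16m$. Fix a path, a grid $e$ and a point $x$, and let $I_k$ be the cell of level $k$ containing $x$. If $x$ lies in the base of no regular square, then $w_e(x)=0$. Otherwise, let $Q_*\in\cQ_{j_*}$ be the smallest regular square whose base contains $x$, and put $t_*=\tau_{Q_*}$. This time is used only on the fixed path, so it need not be a stopping time.

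Call a level $k$ \emph{good} if $k\le k_{j_*}-m$ and $I_k$ is not $Y_{Q_*}$-porous, and \emph{bad} otherwise. As $Q_*$ is regular, at most $4m$ of the levels $k\le k_{j_*}+2m$ are bad, and the level $k_{j_*}+2m$ is one of them. If $k$ is good, then \eqref{eq:agree} and the definition of a light square give
\[
|G_{t_*}|\le4^m\rho_{j_*}^2\le4^{-m}|I_k|^2\qquad\text{on }Y_{Q_*}.
\]
Thus $G_{t_*}$ is flat on $I_k$ whenever $k$ is good and $I_k\subset[0,1]$.

Consider a nonzero term $w_{Q,I_k}(x)$ of $w_e(x)$. The square $Q$ is regular and contains $Q_*$, so $k<k_{j_*}+2m$ and the entry time of $I_k$ is $\tau_Q\le t_*$. Let $b(k)$ be the first bad level that is at least $k$. By induction, the exit times of $I_k,\dots,I_{b(k)-1}$ are all at most $t_*$. None of these cells is terminal, and hence
\[
w_{Q,I_k}(x)\le(3/4)^{b(k)-k}.
\]
The ranges \eqref{eq:window} are disjoint for different $j$, so each $k$ occurs at most once. The terms with a given value of $b(k)$ therefore sum to at most $4$. This proves the claim.

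Since $M((0,1))\le2$ and $J\le4^m$, the estimate \eqref{eq:line} follows from \eqref{eq:sigma}.
\end{proof}

We next construct the target. A stopping rule keeps its Hessian uniformly of size $\sqrt J$.

\begin{lemma}\label{lem:target}
If $\lambda_0$ is large enough, there are families $\cQ_j'\subset\cQ_j$ such that the functions
\[
f_j:=r_j^2\sum_{Q\in\cQ_j'}\Psi_Q,\qquad S:=\sum_{j=1}^Jf_j
\]
satisfy, for all $1\le q\le\infty$,
\[
\|S\|_{W^{2,\infty}(\RR^2)}\le C\sqrt J,\qquad\|S\|_{B^2_{\infty,q}}\le CJ^{1/q},\qquad\sum_{j=1}^J\sum_{Q\in\cQ_j}|\Lambda_Q(S)|\ge cJ.
\]
\end{lemma}

\begin{proof}
Put $S_j=\sum_{i<j}f_i$. For any choice of the families, \eqref{eq:psi} gives
\begin{equation}\label{eq:fj}
\|D^if_j\|_{L^\infty}\le Cr_j^{2-i},\qquad0\le i\le4.
\end{equation}
Hence the oscillation of $D^2S_j$ on a square of $\cQ_j$ is at most $C\rho_j\sum_{i<j}r_i^{-1}\le C/\lambda$. Since $D^2f_j$ has mean zero on each such square, $\|D^2S_{j+1}\|_{L^2}^2\le\|D^2S_j\|_{L^2}^2+C$. Thus $\|D^2S_j\|_{L^2}^2\le CJ$.

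Choose the families recursively by
\[
\cQ_j'=\Big\{Q\in\cQ_j:\max_Q|D^2S_j|\le A\sqrt J\Big\}.
\]
On the other squares, $|D^2S_j|\ge A\sqrt J-C$ everywhere. By Chebyshev's inequality, we can fix an absolute constant $A$ such that each $\cQ_j'$ has area at least $1/2$. At a given point, consider the last $j$ for which it lies in a square of $\cQ'_j$. All later terms have zero Hessian there, so $|D^2S|\le A\sqrt J+C$. Together with \eqref{eq:fj}, this proves the first estimate.

By \eqref{eq:fj}, we also have
\[
4^i\omega_3(S,2^{-i})\le C\sum_{j=1}^J\min\{(2^ir_j)^2,(2^ir_j)^{-1}\}.
\]
The right side is bounded by $C$, and its sum over $i$ is at most $CJ$. The second estimate follows.

Finally, let $Q\in\cQ_j'$. By \eqref{eq:psi}, $|\Lambda_Q(f_j)|=r_j^2\int|\partial_1\Psi|^2\ge c\rho_j^2$. For the coarser scales, the bound $|\int\Psi|\le C\lambda^{-1/2}$ and the oscillation estimate give
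\[
|\Lambda_Q(S_j)|=\Big|\int\partial_1^2S_j\,\Psi_Q\Big|\le C\big(\sqrt J\lambda^{-1/2}+\lambda^{-1}\big)\rho_j^2\le C\lambda_0^{-1/2}\rho_j^2.
\]
For the finer scales, $|\Lambda_Q(\sum_{i>j}f_i)|\le C\lambda^2r_{j+1}^2\le C\lambda_0^{-1}\rho_j^2$. Hence $|\Lambda_Q(S)|\ge c\rho_j^2$ if $\lambda_0$ is large. Summing over $Q\in\cQ'_j$ and over $j$ gives the third estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\lambda_0$ as in Lemma \ref{lem:target}, and first let $d=2$. Put $f=c_0J^{-1/q}S$, with $c_0>0$ small enough that $f\in\mathcal B_{2,q}$. By Lemmas \ref{lem:additive} and \ref{lem:target}, every $\phi\in\cNN(W,L,K)$ satisfies
\[
cJ^{1/q'}-CK\le\sum_{j=1}^J\sum_{Q\in\cQ_j}|\Lambda_Q(f-\phi)|\le Cr_J^{-2}\|f-\phi\|_{L^1((0,1)^2)}.
\]
Choose $J=\lceil C_1K^{q'}\rceil$, with $C_1=C_1(q)$ so large that the left side is at least $1$. By \eqref{eq:param}, $\log(1/r_J)\le CJ\log(2JL)$. Therefore
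\begin{equation}\label{eq:planar}
\|f-\phi\|_{L^1((0,1)^2)}\ge(2KL)^{-C(q)K^{q'}}.
\end{equation}
This is \eqref{eq:lowB}. For $q=2$ and small $c_0$, the same $f$ belongs to $\mathcal F_2$, which gives \eqref{eq:lowF}.

For $d>2$, regard $f$ as a function of the first two variables. Fixing $x_3,\dots,x_d\in[0,1]$ does not increase the path norm of $\phi$. Integrating \eqref{eq:planar} in these variables gives \eqref{eq:lowB} and \eqref{eq:lowF}.

For \eqref{eq:lowP}, take $\zeta\in C_c^\infty((-1,1))$ equal to $1$ on $[-1/2,1/2]$, and define
\[
\widetilde S(x,z):=\sum_{j=1}^J\zeta(z/r_j)\Big(f_j(x)-\frac{z^2}2\Delta_xf_j(x)\Big),\qquad x\in\RR^2,\ z\in\RR.
\]
For $|z|<r_j/2$, the three-dimensional Laplacian of the $j$-th term equals $-\frac{z^2}2\Delta_x^2f_j$. By \eqref{eq:fj}, it is bounded by $C$ everywhere, and it vanishes for $|z|\ge r_j$. Thus
\[
|\Delta\widetilde S(x,z)|\le C\sum_{j:\,r_j\ge|z|}(z/r_j)^2\le C.
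\]
Also $|\widetilde S|\le C$. For small $c_0$, the function $c_0\widetilde S(x_1,x_2,x_3-1/2)$ therefore belongs to $\mathcal P$, and it equals $c_0S$ on the plane $x_3=1/2$. Applying \eqref{eq:planar} with $q=\infty$ on this plane proves \eqref{eq:lowP} for the uniform error.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

In this section $d\in\{2,3\}$, and networks are combined by the rules in Lemma \ref{lem:ops}. We first show that arbitrary bounded values on a grid of spacing $\rho$ can be stored with path norm $\mathcal O(\rho^{-2})$. We then store the wavelet coefficients of the target in this way.

\begin{definition}
A \emph{table} of spacing $\rho>0$ consists of a point $z\in\RR^d$ and numbers $c_i\in[-1,1]$, $i\in\ZZ^d$. Its cubes are $D_i=z+\rho(i+[0,1/2]^d)$. A function $g$ \emph{realizes} the table if $|g|\le1$ on $[0,1]^d$ and $g=c_i$ on $D_i\cap[0,1]^d$ for every $i$.
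\end{definition}

The first lemma is a dual form of Khintchine's inequality. Expansions of this kind, with uniformly small coefficients, are known as Kashin representations \cite{lyubarskii}.

\begin{lemma}\label{lem:signs}
Let $b\ge2$ be a power of two. There are a set $\Omega$ of $b^{4d}$ points, with the uniform probability, and signs $\varepsilon^k_a:\Omega\to\{\pm1\}$, $1\le k\le d$, $0\le a<b$, with the following property. For any numbers $c_\alpha\in[-1,1]$, $\alpha\in\{0,\dots,b-1\}^d$, there is $H:\Omega\to[-1,1]$ such that
\[
c_\alpha=(3b)^{d/2}\,\EE\big[H\varepsilon^1_{\alpha_1}\cdots\varepsilon^d_{\alpha_d}\big]\qquad\text{for all }\alpha.
\]
\end{lemma}

\begin{proof}
Identify $\{0,\dots,b-1\}$ with the field of $b$ elements. Choose $d$ independent uniform polynomials of degree at most three over this field. Let $\varepsilon^k_a=1$ if the value of the $k$-th polynomial at $a$ lies in a fixed half of the field, and let $\varepsilon^k_a=-1$ otherwise. For each $k$, these signs are uniform and four-wise independent.

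The second and fourth moments of $X=\sum_\alpha u_\alpha\varepsilon^1_{\alpha_1}\cdots\varepsilon^d_{\alpha_d}$ are thus the same as for independent signs. Hence $\EE X^2=|u|^2$ and $\EE X^4\le3^d|u|^4$, where the latter follows from the case $d=1$ by induction and Minkowski's inequality. H\"older's inequality gives $\EE|X|\ge3^{-d/2}|u|$. The functional $X\mapsto\sum_\alpha u_\alpha c_\alpha$ therefore has norm at most $(3b)^{d/2}$ on this subspace of $L^1(\Omega)$. Its Hahn--Banach extension is represented by a function $(3b)^{d/2}H$ with $|H|\le1$.
\end{proof}

This lets us reduce a table to coarser tables with two more layers.

\begin{lemma}\label{lem:step}
Let $0<\rho\le2$, and let $b\ge2$ be a power of two. Suppose that every table of spacing $2b\rho$ is realized in $\cNN(W,L,K)$. Then every table of spacing $\rho$ is realized in
\[
\cNN\big(Cb^{4d}(W+\rho^{-1}),\ L+2,\ Cb^{d/2}(K+\rho^{-2})\big).
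\]
\end{lemma}

\begin{proof}
Each $i\in\ZZ^d$ can be written uniquely as
\[
i=2bI+be+\alpha,\qquad I\in\ZZ^d,\quad e\in\{0,1\}^d,\quad\alpha\in\{0,\dots,b-1\}^d.
\]
The cube $D_i$ lies in $D_{e,I}:=z+b\rho e+2b\rho(I+[0,1/2]^d)$. For each pair $(e,I)$, apply Lemma \ref{lem:signs} to the numbers $(c_{2bI+be+\alpha})_\alpha$ to obtain $H_{e,I}$. For fixed $e$ and $\omega\in\Omega$, the values $H_{e,I}(\omega)$ on the cubes $D_{e,I}$ form a table of spacing $2b\rho$. Let $g_{e,\omega}\in\cNN(W,L,K)$ realize it.

For $1\le k\le d$, define a piecewise linear function $v^k_{e,\omega}$ of $x_k$ as follows. On $z_k+\rho[l,l+1/2]$, $l\in\ZZ$, it equals $\varepsilon^k_a(\omega)$ if $l\equiv be_k+a\pmod{2b}$ for some $0\le a<b$, and it equals $0$ otherwise. It is affine between these intervals. On $[0,1]$ it has at most $C/\rho$ pieces and slopes of size at most $4/\rho$, so it is computed there by a network in $\cNN(C/\rho,1,C\rho^{-2})$. Put $v_{e,\omega}=(v^1_{e,\omega},\dots,v^d_{e,\omega})$.

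The function
\[
\Pi(y,v):=\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\big(\sigma(y+s\cdot v-d)-\sigma(-y+s\cdot v-d)\big)
\]
belongs to $\cNN(C,1,C)$. If $|y|\le1$ and $v\in\{-1,0,1\}^d$, all terms with $s\ne v$ vanish, so that $\Pi(y,v)=yv_1\cdots v_d$. By Lemma \ref{lem:signs}, the function
\[
\widetilde g:=(3b)^{d/2}b^{-4d}\sum_{e\in\{0,1\}^d}\sum_{\omega\in\Omega}\Pi(g_{e,\omega},v_{e,\omega})
\]
equals $c_i$ on $D_i\cap[0,1]^d$. Hence $\sigma(\widetilde g+1)-\sigma(\widetilde g-1)-\sigma(1)$ realizes the table. The sum defining $\widetilde g$ has $2^db^{4d}$ terms, whose coefficients add up to $2^d(3b)^{d/2}$. The stated bounds follow.
\end{proof}

Because $d/2<2$, the gain from the larger spacing exceeds the factor $b^{d/2}$. We can even let $b$ grow quickly from step to step, which keeps the depth small.

\begin{lemma}\label{lem:table}
Let $n\in\NN_0$. Every table of spacing $\rho\ge2^{-n}$ is realized in
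\[
\cNN\big(2^{C(n+1)},\ C\log(n+2),\ C4^n\big).
\]
\end{lemma}

\begin{proof}
If the spacing exceeds $2$, then at most one cube meets $[0,1]^d$, and a constant in $\cNN(1,1,1)$ realizes the table. So let $\rho\le2$. For $k\in\NN_0$, put
\[
b_k=2^{\lceil(5/4)^k\rceil},\qquad P_k=\prod_{i<k}b_i,\qquad\eta_k=2^kP_k\rho.
\]
Then $\log_2P_k\ge4((5/4)^k-1)$, which implies $P_{k+1}\le4P_k^{5/4}$. Let $N$ be the first index with $\eta_N>2$. Since $P_{N-1}\le2^{n+1}$, we have $N\le C\log(n+2)$ and $P_N\le2^{C(n+1)}$.

Apply Lemma \ref{lem:step} with spacing $\eta_k$ and $b=b_k$, for $k=N-1,\dots,0$. The resulting network has depth $2N+1$ and width at most $C^{N+1}P_N^{4d}2^n\le2^{C(n+1)}$. Since $d\le3$ and $\eta_{N-1}^{-2}\ge1/4$, its path norm is at most
\[
C\sum_{k<N}C^{k}P_{k+1}^{3/2}\eta_k^{-2}\le C\rho^{-2}\sum_{k\ge0}C^kP_k^{-1/8}\le C4^n.
\]
The series converges because $P_k$ grows doubly exponentially.
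\end{proof}

We also need a shallow approximation of smooth periodic functions.

\begin{lemma}\label{lem:periodic}
Let $P\in C^{10}(\RR^d)$ be $D\ZZ^d$-periodic for some $D>0$. For $j\in\NN_0$ and $n\in\NN$, there is $\widetilde P\in\cNN(Cn^{d+1},1,C4^j)$ such that
\[
\|P(2^j\,\cdot)-\widetilde P\|_{W^{1,\infty}((0,1)^d)}\le C4^j/n,
\]
where $C$ depends only on $P$ and $D$.
\end{lemma}

\begin{proof}
The Fourier series of $P$ gives $P(2^jx)=\sum_{k\in\ZZ^d}a_k\cos(\xi_k\cdot x+\vartheta_k)$, with $\xi_k=2^{j+1}\pi k/D$ and $|a_k|\le C(1+|k|)^{-10}$. The terms with $|k|>n$ contribute at most $C2^j/n$ in $W^{1,\infty}$. The term $k=0$ is a multiple of $\sigma(1)$.

For $0<|k|\le n$, regard the cosine as a function of $t=\xi_k\cdot x/\|\xi_k\|_1\in[-1,1]$. Its first two derivatives are bounded by $C4^j|k|^2$. Its linear interpolant at $n+1$ equally spaced points lies in $\cNN(n+1,1,C4^j|k|^2)$ and has $W^{1,\infty}$-error at most $C4^j|k|^2/n$. The lemma follows since $\sum_k|a_k||k|^2<\infty$.
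\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\|f\|_{B^2_{\infty,q}}\le1$, and expand $f$ as in Lemma \ref{lem:besov}(1). Put $\delta_j=4^j\sup_{\psi,i}|c_{j,\psi,i}|$, so that $\|(\delta_j)\|_{\ell^q}\le C$. The levels $j>J$ contribute at most $C2^{-J}$ in $W^{1,\infty}$.

Choose $D\in\NN$ such that all the functions $\psi$ are supported in $[-D/4,D/4]^d$. Split level $j\le J$ into a bounded number of sums, according to $\psi$ and the residue $i_0$ of $i$ modulo $D$. In each sum, the supports lie in distinct cubes of a table of spacing $D2^{-j}$. On $[0,1]^d$, the sum therefore equals
\begin{equation}\label{eq:piece}
4^{-j}\delta_j\,g(x)P(2^jx),\qquad P(y):=\sum_{l\in\ZZ^d}\psi(y-i_0-Dl),
\end{equation}
where $g$ realizes the table of normalized coefficients. By Lemma \ref{lem:table}, we may take $g\in\cNN(2^{CJ},C\log J,C4^j)$.

Put $n=8^J$, and take $\widetilde P$ from Lemma \ref{lem:periodic}. On $[0,1]^d$, both $g$ and $\widetilde P$ are bounded by a constant $R$ and have Lipschitz constants at most $C4^j$. Let $\mu_n$ be the product network of Lemma \ref{lem:product} for this $R$. The chain rule and the product rule for Lipschitz functions give
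\[
\|g\,P(2^j\,\cdot)-\mu_n(g,\widetilde P)\|_{W^{1,\infty}((0,1)^d)}\le C16^j/n.
\]
Moreover, $\mu_n(g,\widetilde P)\in\cNN(2^{CJ},C\log J,C4^j)$.

Replace each term \eqref{eq:piece} by $4^{-j}\delta_j\mu_n(g,\widetilde P)$, and let $\phi$ be the sum of these networks. Then
\[
\|f-\phi\|_{W^{1,\infty}((0,1)^d)}\le C2^{-J}+C\sum_{j\le J}4^j/n\le C2^{-J}.
\]
The network $\phi$ has width at most $2^{CJ}$ and depth at most $C\log J$. By H\"older's inequality, its path norm is at most $C\sum_{j\le J}\delta_j\le CJ^{1-1/q}$. The statements for $\mathcal F_d$ and $\mathcal P$ follow from Lemma \ref{lem:besov}(2).
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For $n=2$, $p=\infty$ and $d\in\{2,3\}$, depth of order $\log K$ improves the polynomial error bounds of \cite{liyang} to an exponential one. However, whatever the width, the error on $W^{2,\infty}$ is at least $\exp(-K^{2+o(1)})$ as long as $L\le\exp(K^{o(1)})$. For the Besov classes $B^2_{\infty,q}$ with $q>1$, and for the Poisson equation in three dimensions, the upper and lower bounds have the same power of $K$ in the exponent.

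Three questions remain open. The first is the exact power of $K$ for $W^{2,\infty}$, which lies in $[1,2]$. The second is whether the factor $\log K$ in \eqref{eq:twosided} can be removed. The third is whether Lemma \ref{lem:additive} holds with a separation of scales that does not depend on the depth. The depth enters its proof only through the sum over $t$ in \eqref{eq:irregular}.

\appendix
\section{Some useful lemmas}

We collect here the results quoted in the proofs. The first is \cite[Propositions 2.4 and 2.5]{jiao}, where networks may have vector outputs.

\begin{lemma}\label{lem:ops}
The classes $\cNN(W,L,K)$ increase with each parameter, and the following statements hold.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Each $\phi\in\cNN(W,L,K)$ has a representation with $\|A_L\|\le K$ and $\|(A_\ell,b_\ell)\|\le1$ for all $\ell<L$.
\item Let $\phi_i\in\cNN(W_i,L_i,K_i)$, $i=1,2$, have compatible dimensions, and let $a_1,a_2\in\RR$. Then
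\begin{align*}
\phi_2\circ\phi_1&\in\cNN(\max\{W_1,W_2\},L_1+L_2,K_2\max\{K_1,1\}),\\
(\phi_1,\phi_2)&\in\cNN(W_1+W_2,\max\{L_1,L_2\},\max\{K_1,K_2\}),\\
a_1\phi_1+a_2\phi_2&\in\cNN(W_1+W_2,\max\{L_1,L_2\},|a_1|K_1+|a_2|K_2).
\end{align*}
\end{enumerate}
\end{lemma}

The next lemma is \cite[Lemma 4.3]{liyang}.

\begin{lemma}\label{lem:product}
For $R>0$ and $n\in\NN$, there is $\mu_n\in\cNN(3n+2,1,C(R))$ such that
\[
\|xy-\mu_n(x,y)\|_{W^{1,\infty}((-R,R)^2)}\le C(R)/n.
\]
\end{lemma}

We use the following case of van der Corput's lemma \cite[Chapter VIII, \S1.2]{steinHA}.

\begin{lemma}\label{lem:vdc}
For $\zeta\in C_c^\infty(\RR)$ and $\lambda>0$, we have $\big|\int e^{i\lambda t^2}\zeta(t)\,dt\big|\le C\lambda^{-1/2}\|\zeta'\|_{L^1}$.
\end{lemma}

In the last lemma, part (1) is the expansion in sufficiently smooth Daubechies wavelets \cite{triebel3}. Part (2) follows from Stein's extension theorem \cite[Chapter VI]{steinSI}, and from the inclusion $L^\infty\subset B^0_{\infty,\infty}$ together with the lifting property of $I-\Delta$ \cite[\S2.3.8]{triebel1}.

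\begin{lemma}\label{lem:besov}
Let $d\in\NN$ and $1\le q\le\infty$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item There is a finite set $\Phi\subset C_c^{10}(\RR^d)$ such that every $f\in B^2_{\infty,q}$ has an expansion
\[
f(x)=\sum_{j\ge0}\sum_{\psi\in\Phi}\sum_{i\in\ZZ^d}c_{j,\psi,i}\,\psi(2^jx-i),\qquad\Big\|\Big(4^j\sup_{\psi,i}|c_{j,\psi,i}|\Big)_{j\ge0}\Big\|_{\ell^q}\le C\|f\|_{B^2_{\infty,q}},
\]
in which the sum over $j$ converges uniformly.
\item Every $f\in W^{2,\infty}((0,1)^d)$ has an extension to $\RR^d$ whose $B^2_{\infty,\infty}$-norm is at most $C\|f\|_{W^{2,\infty}((0,1)^d)}$. On $\RR^d$, we have $\|f\|_{B^2_{\infty,\infty}}\le C(\|f\|_{L^\infty}+\|\Delta f\|_{L^\infty})$.
\end{enumerate}
\end{lemma}

\end{document}
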